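# CONJUGATE GRADIENTS FOR SADDLE-POINT SYSTEMS WITHOUT POSITIVE DEFINITENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many saddle-point solvers apply the conjugate gradient (CG) method to a symmetric reformulation, and Dollar, Gould, Stoll, and Wathen characterized the reformulations that are positive definite. We allow the reformulated matrix and its preconditioner to be any nonsingular real symmetric matrices. For each $\ell\ge0$ we give a necessary and sufficient condition for the following property: for every starting vector, one of any $\ell+1$ consecutive CG (Galerkin) iterates exists and has error within a fixed factor of the best in its Krylov space. Definiteness is the case $\ell=0$. If the condition holds and the preconditioned matrix has real spectrum, we also bound the error, in an energy norm, by a multiple of the best error $\ell$ steps earlier. The multiple depends only on $\ell$ and the ratio of the extreme eigenvalue moduli. Under explicit scaling conditions, the Bramble–Pasciak-like method has the property with $\ell=1$, even if the $(2,2)$ block is singular and the $(1,1)$ block is indefinite. All results assume exact arithmetic.

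**Key words.** saddle-point problems, conjugate gradients, indefinite inner products, preconditioning

**AMS subject classifications.** 65F10, 65F08, 42C05

## 1. Introduction

Constrained optimization and mixed finite element methods both lead to systems

$$Kz\equiv\begin{bmatrix}A&B^T\\B&-C\end{bmatrix}z=d, \tag{1}$$

with symmetric $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$; see [2]. We take $K$ to be nonsingular.

Dollar, Gould, Stoll, and Wathen [5] showed that many solvers for (1) amount to preconditioned CG for a matrix

$$K(\sigma,D,E,F)=\sigma K+K\begin{bmatrix}D&F^T\\F&E\end{bmatrix}K. \tag{2}$$

Their Theorem 2.1 determines when (2) is positive definite, as the classical theory of CG requires. They also introduced a Bramble–Pasciak-like method intended to cover singular $C$. For such $C$ its matrix (2) is never definite, and they observed convergence without a guarantee.

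We show that their criterion is the first of a sequence of necessary and sufficient conditions. We attach an *index* to the matrix and its preconditioner. The index is at most $\ell$ exactly when, for every starting vector, one of any $\ell+1$ consecutive iterates exists and is quasi-optimal (Theorem 2.2). For finite index and real spectrum, we obtain an error bound whose constant involves neither the dimension nor the gaps between eigenvalues (Theorem 2.3). Section 4 applies these results to the Bramble–Pasciak-like method.

Subsequent work on such preconditioners has produced further definite inner products [11, 16] and sharper spectral information [8, 14]. Less is known about CG when definiteness fails:

- For a definite preconditioner, two consecutive iterates cannot both fail to exist; see Paige and Saunders [15]. Greenbaum, Druskin, and Knizhnerman [7] made this quantitative. Such pairs have index at most one.
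- Rozložník and Simoncini [17] treat constraint preconditioners with special initial residuals.
- Bank and Chan [1] prove quasi-optimality for composite step BiCG, assuming an inf-sup condition on the Krylov spaces. We prove such a condition from properties of the matrices.
- In the language of Padé approximation, Derevyagin and Derkach [4] prove convergence for weights with one sign change. Their result holds off the real axis, and near infinity under an additional boundedness hypothesis.

The argument that $\ell$ sign changes of a weight allow at most $\ell$ consecutive Hankel determinants to vanish is classical; cf. [18]. It does not exclude nearly singular steps. To our knowledge, the uniform estimate in Lemma 3.1, and the characterization and error bounds that follow from it, are new.

We write $X>0$ for positive definiteness, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_X^2=v^TXv$.

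## 2. The reformulation and its index

Write $\mathcal A=K(\sigma,D,E,F)$, let $\mathcal Az=f$ be the reformulated system, and let $H$ be the preconditioner. Both $\mathcal A$ and $H$ are real, symmetric, and nonsingular. Put $M=H^{-1}\mathcal A$. The nonstandard inner-product methods in [5] have $\mathcal A=HP^{-1}K$ and $M=P^{-1}K$.

Given $z_0\ne z$, CG sets $r_0=s_0=H^{-1}(f-\mathcal Az_0)$ and computes

$$\begin{aligned}
a_j&=\frac{r_j^THr_j}{s_j^T\mathcal As_j},& z_{j+1}&=z_j+a_js_j,\\
r_{j+1}&=r_j-a_jMs_j,& s_{j+1}&=r_{j+1}+\frac{r_{j+1}^THr_{j+1}}{r_j^THr_j}s_j.
\end{aligned}\tag{3}$$

Let $[u,v]=u^T\mathcal Av$, without conjugation for complex vectors, and let

$$\mathcal K_j=\operatorname{span}\{r_0,Mr_0,\dots,M^{j-1}r_0\}.$$

Call step $j\ge1$ *regular* if $[\cdot,\cdot]$ is nondegenerate on $\mathcal K_j$. There is then a unique $z_j\in z_0+\mathcal K_j$ whose error $e_j=z-z_j$ satisfies $[e_j,v]=0$ for all $v\in\mathcal K_j$. Our theorems concern these Galerkin iterates. Recurrence (3) computes them as long as it does not break down; for look-ahead implementations, see [9].

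Since $[Mu,v]=[u,Mv]$, eigenvectors of $M$ for distinct eigenvalues are orthogonal in this form.

**Definition 2.1.** Suppose that every nonreal eigenvalue of $M$ is algebraically simple, and that $[\cdot,\cdot]$ is definite on the real eigenspace of every real eigenvalue. List the real eigenvalues in increasing order and label each with the sign of the form. A *run* is a maximal group of consecutive eigenvalues with the same label. Set

$$\operatorname{ind}(\mathcal A,H)=\#\{\text{runs}\}+\#\{\text{nonreal eigenvalues}\}-1.$$

If either supposition fails, set $\operatorname{ind}(\mathcal A,H)=\infty$.

**Theorem 2.2.** *For every integer $\ell\ge0$, the following are equivalent.*

- (i) *For every $z_0\neq z$, one of the steps $1,\dots,\ell+1$ is regular.*
- (ii) *There is $\Gamma=\Gamma(\mathcal A,H)$ such that, for every $z_0\ne z$ and every $k\ge1$, some step $j\in\{k,\dots,k+\ell\}$ is regular and satisfies*
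$$\|e_j\|\le\Gamma\min_{v\in z_0+\mathcal K_j}\|z-v\|.$$
- (iii) $\operatorname{ind}(\mathcal A,H)\le\ell$.

*If $M$ has real spectrum, or $\ell=0$, or $\ell=1$ and $n+m\ge3$, they are also equivalent to the following.*

- (iv) *For some real polynomial $q$ of degree at most $\ell$, the symmetric matrix*
$$\mathcal Aq(M)=\begin{bmatrix}\Theta_1&\Theta_2^T\\\Theta_2&\Theta_3\end{bmatrix}$$
*is positive definite; that is, $\Theta_3>0$ and $\Theta_1-\Theta_2^T\Theta_3^{-1}\Theta_2>0$.*

*When the index is finite, (3) reaches $z$ without breakdown for almost every $z_0$.*

For $\ell=0$, condition (iv) is the criterion of [5, Theorem 2.1], up to the sign of $\mathcal A$. Pencils satisfying (iv) for some $\ell$ are called definitizable, and their description by eigenvalues of definite type is known [12]. Generic absence of breakdown was studied by Joubert [10]. The main assertion is that (iii) implies (ii).

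**Theorem 2.3.** *For each $\ell\ge1$ there is a constant $\Gamma_\ell$, depending only on $\ell$, with the following property. Suppose that*

$$q(x)=\pm\prod_{i=1}^{\ell}(x-\gamma_i),\qquad \gamma_i\in\mathbb R\setminus\{0\},\qquad Q=\mathcal Aq(M)>0.$$

*Let $R$ be the largest modulus among the $\gamma_i$ and the eigenvalues of $M$. For every $z_0\ne z$ and $k\ge\ell$, some step $j\in\{k,\dots,k+\ell\}$ is regular and satisfies*

$$\|e_j\|_Q\le\frac{\Gamma_\ell R^\ell}{|q(0)|}\ \min_{\deg p\le j-\ell,\ p(0)=1}\|p(M)e_0\|_Q. \tag{4}$$

*For $\ell=1$, the factor before the minimum may be replaced by $4\omega$, where $\omega$ is the maximum of $|1-\lambda/\gamma_1|$ over the eigenvalues of $M$. Moreover, Theorem 2.2(ii) holds with $\Gamma=1+\Gamma_\ell R^\ell\|\mathcal A\|\,\|Q^{-1}\|$.*

If the spectrum is real and the index equals $\ell$, we may place one $\gamma_i$ anywhere between each pair of adjacent runs. At most one of these gaps contains the origin, so we can arrange that

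$$\frac{R^\ell}{|q(0)|}\le2\left(\frac{\max|\lambda|}{\min|\lambda|}\right)^{\ell}.$$

If $q$ is known, one can instead iterate in a definite inner product, as Liesen and Parlett [13] do. Recurrence (3) does not use $q$, whose existence suffices.

## 3. CG and orthogonal polynomials for signed weights

We begin with some reductions for pairs of finite index. An eigenvector of the form $v=(M-\lambda I)u$, with eigenvalue $\lambda$, satisfies $[v,v]=0$. Hence $M$ is diagonalizable. Since $\mathcal A$ is nonsingular, $[v,v]\ne0$ also holds for eigenvectors of the simple nonreal eigenvalues.

Let $\Lambda$ be the set of eigenvalues, and write $v_\lambda$ for the eigencomponents of a vector $v$. Put $r=r_0=Me_0$ and

$$w_\lambda=[r_\lambda,r_\lambda],\qquad L(g)=\sum_{\lambda\in\Lambda}w_\lambda g(\lambda).$$

Then $[g(M)r,\hat g(M)r]=L(g\hat g)$ for all polynomials $g,\hat g$.

Call $r$ *generic* if the determinants

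$$\det\big[r^T\mathcal AM^{a+c}r\big]_{a,c=0}^{j-1},\qquad \det\big[r^THM^{a+c}r\big]_{a,c=0}^{j-1}$$

are nonzero for $1\le j\le|\Lambda|$. These are polynomials in $r$. They do not vanish identically: at a sum of $j$ possibly complex eigenvectors with distinct eigenvalues and nonzero weights, each is a nonzero multiple of a squared Vandermonde determinant. Thus almost every real $r$ is generic.

The usual induction for (3) shows that the $r_i$ and the $s_i$ form, respectively, $H$-orthogonal and $\mathcal A$-orthogonal bases of the Krylov spaces. For generic $r$, its denominators are therefore nonzero until termination. This proves the last assertion of Theorem 2.2.

For a given norm $\|\cdot\|_*$, define

$$\tau_j=\min_{0\ne u\in\mathcal K_j}\ \max_{0\ne v\in\mathcal K_j}\frac{[u,v]}{\|u\|_*\|v\|_*}.$$

We shall bound $\max_{k\le j\le k+\ell}\tau_j$ from below. If $r$ has at most $k+\ell$ nonzero eigencomponents, these span the complexification of $\mathcal K_{k+\ell}$. Step $k+\ell$ is then regular and $e_{k+\ell}=0$, so there is nothing to prove. Otherwise $\dim\mathcal K_j=j$ for $j\le k+\ell$, and these $\tau_j$ are continuous at $r$. *It therefore suffices to prove a uniform bound for generic $r$ and $k+\ell<|\Lambda|$.*

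For generic $r$, the functional $L$ has monic orthogonal polynomials $\pi_i$ with $h_i=L(\pi_i^2)\ne0$ for $i<|\Lambda|$. Its Christoffel–Darboux kernel

$$T_j(x,y)=\sum_{i<j}\frac{\pi_i(x)\pi_i(y)}{h_i}
=\frac{\pi_j(x)\pi_{j-1}(y)-\pi_{j-1}(x)\pi_j(y)}{h_{j-1}(x-y)} \tag{5}$$

satisfies $L(g\,T_j(\cdot,y))=g(y)$ whenever $\deg g<j$. The following estimate is proved in Appendix A.

**Lemma 3.1.** *Let $r$ be generic and $1\le k<|\Lambda|-\ell$. Let $q$ be a real polynomial of degree $\ell$ with leading coefficient $\pm1$. Suppose that*

- *$\Lambda$ and the zeros of $q$ lie in the closed unit disc,*
- *$q$ has a simple zero at each nonreal point of $\Lambda$, and*
- *$q(\lambda)w_\lambda>0$ at each real point of $\Lambda$.*

*Let $\mu$ be the positive measure $\sum_\lambda q(\lambda)w_\lambda\delta_\lambda$ on $[-1,1]$. Then some $j\in\{k,\dots,k+\ell\}$ has both of the following properties.*

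- (a) *The integral operator with kernel $T_j$ has norm at most $c_\ell'$ on $L^2(\mu)$, where $c_\ell'$ depends only on $\ell$.*
- (b) *$|w_\lambda w_{\lambda'}|^{1/2}|T_j(\lambda,\lambda')|\le c$ for all $\lambda,\lambda'\in\Lambda$, where $c$ depends only on $\Lambda$ and $q$.*

*Proof of Theorem 2.2.* Clearly (ii) implies (i).

**(i) implies (iii).** Suppose that the index exceeds $\ell$. It suffices to find a real $v\ne0$ with

$$[v,M^iv]=0,\qquad 0\le i\le\ell. \tag{6}$$

Indeed, $z_0=z-M^{-1}v$ then gives $r_0=v$, which is orthogonal to $\mathcal K_{\ell+1}$. None of the first $\ell+1$ steps is regular.

If the form is not definite on some real eigenspace, take an eigenvector with $[v,v]=0$. If a nonreal eigenvalue is multiple, it has an eigenvector $u$ with $[u,u]=0$, supplied by a Jordan chain or by a complex eigenspace of dimension at least two. Take $v=u+\bar u$. In both cases (6) holds for every $i$.

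Now let the index be finite and equal to $\iota>\ell$. Form $\Lambda'$ from all nonreal eigenvalues and one eigenvalue in each run. Then $|\Lambda'|=\iota+1$. With $\chi(x)=\prod_{\lambda\in\Lambda'}(x-\lambda)$, the formula for divided differences gives

$$\sum_{\lambda\in\Lambda'}\frac{\lambda^i}{\chi'(\lambda)}=0,\qquad 0\le i<\iota.$$

The numbers $\chi'(\lambda)$ alternate in sign on the real points of $\Lambda'$, as do the labels. For one choice of $\varepsilon=\pm1$, we can therefore choose eigenvectors with $v_{\bar\lambda}=\bar v_\lambda$ and $[v_\lambda,v_\lambda]=\varepsilon/\chi'(\lambda)$. Their sum satisfies (6).

**(iii) implies (ii).** We may take $\ell$ equal to the index. If there are no real eigenvalues, then $|\Lambda|=\ell+1\le k+\ell$, a case already settled. Otherwise, let $q$ have a simple zero at each nonreal eigenvalue and one between each pair of adjacent runs. Its degree is $\ell$, and we choose its sign to match the labels. Scaling $H$ does not change the iterates, so we may assume the normalization of Lemma 3.1.

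Use the norm $\|v\|_*^2=\sum_\lambda|[v_\lambda,v_\lambda]|$, which does not depend on $r$. Take $j$ from the lemma. Given $u=g(M)r$ with $g$ real and $\deg g<j$, put

$$\hat g(x)=\sum_\lambda T_j(x,\lambda)\,|w_\lambda|\,\overline{g(\lambda)},\qquad v=\hat g(M)r.$$

The polynomial $\hat g$ is real, so $v\in\mathcal K_j$. The reproducing property gives $[u,v]=\|u\|_*^2$, and part (b) gives $\|v\|_*\le c|\Lambda|\,\|u\|_*$. Thus $\tau_j\ge1/(c|\Lambda|)$. By equivalence of norms, the Euclidean $\tau_j$ also has a positive lower bound independent of $r$ and $k$.

For any $e\in e_0+\mathcal K_j$, we have $e_j-e\in\mathcal K_j$ and $[e_j-e,v]=-[e,v]$ for $v\in\mathcal K_j$. In the Euclidean norm this gives

$$\|e_j\|\le(1+\|\mathcal A\|/\tau_j)\,\|e\|, \tag{7}$$

which proves (ii).

**Condition (iv).** If $Q=\mathcal Aq(M)>0$, then $M$ is self-adjoint in the $Q$ inner product. Its spectrum is real, and the form $[\cdot,\cdot]$ has the sign of $q(\lambda)$ on the eigenspace of $\lambda$. The index is therefore at most $\deg q$.

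Conversely, if (iii) holds and the spectrum is real, the polynomial constructed above satisfies (iv). Finally, a nonreal eigenvalue forces the index to be at least one, and at least two if $n+m\ge3$. ∎

*Proof of Theorem 2.3.* Replacing $H$ by $RH$ and $q(x)$ by $R^{-\ell}q(Rx)$ divides $Q$ by $R^\ell$, so we may assume $R=1$. Measure $\tau_j$ in the $Q$-norm, for which $\|g(M)r\|_Q^2=\int g^2\,d\mu$.

If $\deg g<j$ and $\hat g=\int T_j(\cdot,y)g(y)\,d\mu(y)$, then $L(g\hat g)=\int g^2\,d\mu$. Lemma 3.1(a) thus gives $\tau_j\ge1/c_\ell'$ for some $j\in\{k,\dots,k+\ell\}$. Set $\Gamma_\ell=2^\ell+c_\ell'$. The stated value of $\Gamma$ follows from (7) and $\|v\|^2\le\|Q^{-1}\|\,\|v\|_Q^2$.

Let $\hat e=p(M)e_0$ attain the minimum in (4), and put $e=q(M)\hat e/q(0)$. Then $e\in e_0+\mathcal K_j$ and $[e,v]=\hat e^TQv/q(0)$. Consequently

$$\|e_j\|_Q\le\|e\|_Q+\|e_j-e\|_Q\le\frac{\max_\Lambda|q|+\tau_j^{-1}}{|q(0)|}\,\|\hat e\|_Q. \tag{8}$$

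Since $\max_\Lambda|q|\le2^\ell$, this proves (4).

For $\ell=1$, change the signs of both $\mathcal A$ and $H$ if necessary, so that $q(x)=x-\gamma$. Put $\delta=\max_\Lambda|q|$. Let $\phi_i$ be the orthonormal polynomials of $\mu$, let $J_j$ be their Jacobi matrix of order $j$, and let $G_j=[L(\phi_a\phi_c)]_{a,c<j}$. Then $\tau_j^{-1}=\|G_j^{-1}\|$.

Because $L((x-\gamma)\phi_a\phi_c)=\int\phi_a\phi_c\,d\mu$, the first $j-1$ columns of $G_j^{-1}$ are those of $J_j-\gamma I$. By symmetry,

$$G_j^{-1}=J_j-\gamma I-\operatorname{diag}(0,\dots,0,t_j)$$

for some $t_j$. Now $G_k^{-1}$ is the Schur complement of the last diagonal entry of $G_{k+1}^{-1}$. Hence

$$t_k(a-t_{k+1})=b^2,$$

where $a$ and $b$ are the last diagonal and subdiagonal entries of $J_{k+1}-\gamma I$. As $|a|,|b|\le\delta$, one of $|t_k|$ and $|t_{k+1}|$ is at most $2\delta$. For that step $\tau_j^{-1}\le3\delta$, and (8) gives the factor $4\delta/|\gamma|=4\omega$. ∎

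## 4. Using the index

The Bramble–Pasciak-like method of [5] takes

$$P=\begin{bmatrix}A_0&B^T\\0&-C_0\end{bmatrix},\qquad H=\begin{bmatrix}A_0&0\\0&C-C_0\end{bmatrix},$$

where $A_0$, $C_0$, and $C-C_0$ are symmetric and nonsingular. We assume this throughout the section. Then $M=P^{-1}K$ and

$$\mathcal A=K(1,0,C_0^{-1},0)=\begin{bmatrix}A+B^TC_0^{-1}B&B^T(I-C_0^{-1}C)\\(I-CC_0^{-1})B&CC_0^{-1}C-C\end{bmatrix}. \tag{9}$$

If $C$ is singular, so is the $(2,2)$ block of (9), and the index is at least one. Whether it equals one is decided by a different family of matrices of the form (2).

**Theorem 4.1.** *Let*

$$K_\gamma=K\big(-\gamma,\ A_0^{-1},\ (1-\gamma)(C-C_0)^{-1},\ 0\big).$$

*The index is at most one if $K_\gamma$ is positive or negative definite for some $\gamma\ne0$. For $n+m\ge3$ this condition is also necessary.*

*Suppose that $K_\gamma>0$ for some $\gamma>0$. Then all eigenvalues of $M$ are positive if and only if $\mathcal A$ and $H$ have the same inertia. In that case, for every $z_0\ne z$, one of any two consecutive steps is regular and satisfies*

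$$\|e_j\|_Q\le8\omega\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{j-1}\|e_0\|_Q, \tag{10}$$

*where $Q=\mathcal A(M-\gamma I)$, $\kappa=\lambda_{\max}(M)/\lambda_{\min}(M)$, and $\omega=\max_\Lambda|1-\lambda/\gamma|$.*

*Proof.* Multiplication gives $PH^{-1}=I+K\operatorname{diag}(0,(C-C_0)^{-1})$. Thus

$$\mathcal A^{-1}=K^{-1}+\operatorname{diag}(0,(C-C_0)^{-1}), \tag{11}$$

and

$$\mathcal A(M-\gamma I)=\mathcal A(H^{-1}-\gamma\mathcal A^{-1})\mathcal A=(\mathcal AK^{-1})K_\gamma(K^{-1}\mathcal A).$$

Definiteness survives small perturbations, so the polynomial in (iv) may be taken to have degree exactly one and a nonzero root. The first two assertions follow from Theorem 2.2.

In a $Q$-orthonormal eigenbasis of $M$, the forms $\mathcal A$ and $H$ are diagonal, with entries $1/(\lambda-\gamma)$ and $1/(\lambda(\lambda-\gamma))$. Their signs agree for $\lambda>0$. For $\lambda<0<\gamma$, the first is negative and the second positive. This proves the assertion about inertia. Finally, (10) combines Theorem 2.3 with the Chebyshev estimate. ∎

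We now take the three cases considered in [5].

### 4.1. $C$ positive definite

For $C_0=C/(1+\nu)$, Theorem 4.2 of [5] describes the spectrum through the quadratic

$$\Phi(\lambda)=\lambda^2A_0-\lambda\big(A+(1+\nu)(A_0+W)\big)+(1+\nu)(A+W),\qquad W=B^TC^{-1}B.$$

CG is guaranteed there only for $\nu>0$.

**Corollary 4.2.** *Let $C$, $A_0$, and $S=A+W$ be positive definite, and let $C_0=C/(1+\nu)$. The index is*

- *zero if $\nu>0$,*
- *one if $\nu<-1$, and*
- *one if $-1<\nu<0$ and $\Phi(\gamma)<0$ for some $\gamma>1+\nu$; in this case (10) holds.*

*Proof.* The matrix (9) is congruent to $\operatorname{diag}(S,\nu C)$, so the index is zero exactly when $\nu>0$. If $\nu<-1$, then $H>0$ and $\mathcal AM=M^THM>0$.

In the last case put $\theta=(1+\nu-\gamma)/\nu>0$ and $V^T=[\,I\ \ B^TC^{-1}\,]$. Then

$$K^{-1}K_\gamma K^{-1}=\operatorname{diag}(A_0^{-1},\theta C^{-1})-\gamma VS^{-1}V^T.$$

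By Schur complements, this is positive definite exactly when

$$S-\gamma(A_0+\theta^{-1}W)=-\frac{\Phi(\gamma)}{\gamma-1-\nu}$$

is positive definite. Both $\mathcal A$ and $H$ have exactly $n$ positive eigenvalues, so Theorem 4.1 applies. ∎

### 4.2. $A$ positive definite and $C$ positive semidefinite

**Corollary 4.3.** *Let $A>A_0>0$, $C\ge0$, and $C_0>0$. The index is at most one, and (10) holds with $\gamma=1$. Here $\kappa$ is the condition number of the classical Bramble–Pasciak method with the same $A_0$ and $C_0$.*

*Proof.* The matrix $K_1=K(-1,A_0^{-1},0,0)$ is that of Bramble and Pasciak [3]. It is congruent to

$$\operatorname{diag}(AA_0^{-1}A-A,\ C+BA^{-1}B^T)>0.$$

Since $K_1=\operatorname{diag}(A-A_0,C_0)P^{-T}K$, the classical preconditioned matrix $P^{-T}K$ has positive eigenvalues. They are the eigenvalues of $M$, because $\det(K-\lambda P)=\det(K-\lambda P^T)$. ∎

Known eigenvalue bounds for the classical method, such as those in [14], therefore become convergence bounds for (3). The choice $A_0=0.9A$, used for the channel flow problem in [5], meets the scaling hypothesis.

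### 4.3. Neither $A$ nor $C$ positive definite

In this case we choose $C_0$ larger than $C$, which makes $H$ indefinite.

**Corollary 4.4.** *Let $A_0>0$ and $C_0=C+\Delta$ with $\Delta>0$. Put $H_+=\operatorname{diag}(A_0,\Delta)$.*

- (a) *If $H_+^{-1}K$ has no eigenvalue in $(0,2]$, the index is at most one.*
- (b) *If $C\ge0$ and*
$$A+B^T(C+2\Delta)^{-1}B>2A_0, \tag{12}$$
*then (10) holds with $\gamma=2$. The eigenvalues of $M$ lie in*
$$\left[\frac{\theta}{1+\theta},\ \lambda_{\max}\big(A_0^{-1}(A+B^TC_0^{-1}B)\big)\right],$$
*where $-\theta$ is the negative eigenvalue of $H_+^{-1}K$ nearest to zero.*

*Proof.* Part (a) follows from $K^{-1}K_2K^{-1}=H_+^{-1}-2K^{-1}$.

Under (12), $K-2H_+$ has $n$ positive eigenvalues, so $H_+^{-1}K$ has $n$ eigenvalues above two. The other $m$ are negative, since $C\ge0$ and $K$ is nonsingular. Thus $K_2>0$. The diagonal blocks of (9) are, respectively, positive definite and negative semidefinite. Hence $\mathcal A$ and $H$ have the same inertia, and (10) follows.

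For the lower endpoint, apply a block-diagonal congruence making $H_+=I$. Then $H=\operatorname{diag}(I,-I)$, and (11) gives

$$M^{-1}=\tfrac12I-YH,\qquad 0<Y=\tfrac12I-K^{-1}\le(\tfrac12+\theta^{-1})I.$$

Hence $\|M^{-1}\|\le1+\theta^{-1}$.

The upper endpoint exceeds two by (12), so we need only consider eigenvalues $\lambda>1$. For these, $\lambda C_0-C\ge(\lambda-1)C_0>0$, and the Schur complement

$$A-\lambda A_0+(\lambda-1)B^T(\lambda C_0-C)^{-1}B$$

of $K-\lambda P$ is singular. It is bounded above by $A+B^TC_0^{-1}B-\lambda A_0$, which therefore cannot be negative definite. ∎

Suppose that $C\ge0$ and that $K$ has $n$ positive eigenvalues, the usual second-order sufficiency condition in optimization. Then $K-2tH_+$ has the same inertia as $K$ for small $t>0$. Thus any positive definite $A_0$ and $\Delta$ satisfy (12) after multiplication by a sufficiently small common factor. This includes $C=0$ with indefinite $A$.

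## 5. Examples

**Only one step in $\ell+1$ need be regular.** We use a polynomial mapping, as in [6]. Let $t$ be the Chebyshev polynomial of degree $\ell+1$ for $[1,2]$, and choose distinct $y_1,\dots,y_s\in(-1,1)$. Let $\Lambda$ consist of all solutions of the equations $t(\lambda)=y_i$. Take

$$M=\operatorname{diag}(\lambda),\quad \mathcal A=\operatorname{diag}(1/t'(\lambda)),\quad H=\mathcal AM^{-1},\quad r=(1,\dots,1)^T.$$

Every symmetric matrix has the form (2), and this pair has index $\ell$. The sum of $\lambda^a/t'(\lambda)$ over $t(\lambda)=y_i$ vanishes for $a<\ell$ and is independent of $i$ for $a=\ell$.

For $p<s$, let $g_p$ be the orthogonal polynomial of degree $p$ for the counting measure on the $y_i$. Testing against $x^at^c$ with $a\le\ell$ shows that $g_p\circ t$ is $L$-orthogonal to all polynomials of degree less than $p(\ell+1)+\ell$. Its own degree is $p(\ell+1)$. Until termination, therefore, only multiples of $\ell+1$ are regular steps.

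**The scaling in Corollary 4.3 cannot be dropped.** Take $A>0$, $C=0$, $C_0=BA^{-1}B^T$, and $A_0=\theta A$, with $m\ge2$. Block elimination shows that $\det(K-\lambda P)$ is a nonzero multiple of

$$(1-\theta\lambda)^{n-m}(\theta\lambda^2-2\lambda+1)^m;$$

compare [8, Lemma 3.1]. For $0<\theta<1$ the index is one. For every $\theta>1$ there are multiple nonreal eigenvalues. The index is then infinite, and for some starting vector no step is regular.

## 6. Conclusions

Definiteness of $K(\sigma,D,E,F)$ is necessary and sufficient for every CG iterate to exist and be quasi-optimal from every start. The index gives the corresponding condition for one iterate in every $\ell+1$. Under the scaling conditions of section 4, this yields convergence guarantees for the Bramble–Pasciak-like method with semidefinite $C$.

We have not considered rounding errors. The constants $\Gamma_\ell$ produced by our proof are large for $\ell\ge2$, and we do not know their best values.

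## Appendix A. Proof of Lemma 3.1

**Step 1: relating the two families of polynomials.** We use the polynomial transfer matrix of a Geronimus transformation; see [19] for such transformations.

The measure $\mu$ has at least $|\Lambda|-\ell>k$ atoms. Let $\phi_0,\dots,\phi_k$ be its orthonormal polynomials, with positive leading coefficients, and put

$$b=\int x\phi_k\phi_{k-1}\,d\mu\in(0,1].$$

Define

$$\tilde\pi_j(x)=\sum_\lambda\frac{w_\lambda\pi_j(\lambda)}{x-\lambda},\qquad \tilde\phi_i(x)=\int\frac{\phi_i(t)}{x-t}\,d\mu(t).$$

By orthogonality, these have exact orders $x^{-j-1}$ and $x^{-i-1}$ at infinity. Comparing residues and limits at infinity gives

$$\pi_j\tilde\pi_{j-1}-\pi_{j-1}\tilde\pi_j=h_{j-1},\qquad \phi_k\tilde\phi_{k-1}-\phi_{k-1}\tilde\phi_k=1/b. \tag{13}$$

For $k-1\le j\le k+\ell$, set

$$\alpha_j=b(\pi_j\tilde\phi_{k-1}-q\tilde\pi_j\phi_{k-1}),\qquad \beta_j=b(q\tilde\pi_j\phi_k-\pi_j\tilde\phi_k).$$

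All residues cancel, so these are real polynomials. Their growth at infinity shows that they have degree at most $\ell$. Write

$$u_j=(\alpha_j,\beta_j)^T,\qquad \psi=(\phi_k,\phi_{k-1})^T,\qquad \tilde\psi=(\tilde\phi_k,\tilde\phi_{k-1})^T.$$

By (13),

$$\pi_j=u_j^T\psi,\qquad q\tilde\pi_j=u_j^T\tilde\psi. \tag{14}$$

Taking determinants of these relations for two consecutive indices gives

$$\alpha_j\beta_{j-1}-\alpha_{j-1}\beta_j=b\,h_{j-1}\,q,\qquad k\le j\le k+\ell. \tag{15}$$

Split the Jacobi matrix of $\mu$ after its first $k$ rows and columns, with diagonal blocks $J_-$ and $J_+$. By the three-term recurrence, $\phi_{k-1}/\phi_k$ is $b$ times the last diagonal entry of $(xI-J_-)^{-1}$. Likewise, $\tilde\phi_k/\tilde\phi_{k-1}$ is $b$ times the first diagonal entry of $(xI-J_+)^{-1}$. These ratios are therefore $\int(x-t)^{-1}d\mu_-(t)$ and $\int(x-t)^{-1}d\mu_+(t)$, for positive measures $\mu_\pm$ of mass $b\le1$ on $[-1,1]$.

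Both $\pi_{k-1}/\phi_k$ and $q\tilde\pi_{k+\ell}/\tilde\phi_{k-1}$ are $O(1/x)$. Substituting (14) and taking polynomial parts yields

$$\begin{aligned}
\alpha_{k-1}(x)&=-\int\frac{\beta_{k-1}(x)-\beta_{k-1}(t)}{x-t}\,d\mu_-(t),\\
\beta_{k+\ell}(x)&=-\int\frac{\alpha_{k+\ell}(x)-\alpha_{k+\ell}(t)}{x-t}\,d\mu_+(t).
\end{aligned}\tag{16}$$

**Step 2: choosing $j$.** We find a real point at which the first and last vectors $u_j$ have well-separated directions. One determinant in (15) must then be large.

Let $U_j=\max_{x\in\mathbb C,\,|x|\le1}\|u_j(x)\|>0$, and put

$$N=(\ell+1)^2,\qquad \eta=\tfrac12(7N)^{-\ell},\qquad \rho=1+4/\eta.$$

From each of the $\ell+2$ vectors $u_j$, choose a component whose maximum modulus on the unit disc is at least $U_j/2$. Together these components have at most $\ell(\ell+2)<N$ zeros.

Divide $[\rho,2\rho]$ into $N$ equal intervals. The interior of one contains the real part of none of these zeros. Its midpoint $\zeta$ satisfies $|\zeta-a|\ge\rho/(2N)$ for every such zero $a$. Hence

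$$1+|a|\le3\rho+|\zeta-a|\le7N|\zeta-a|.$$

Factoring the chosen components gives

$$\|u_j(\zeta)\|\ge\eta U_j,\qquad k-1\le j\le k+\ell. \tag{17}$$

By (16) and (17),

$$|\alpha_{k-1}(\zeta)|\le\frac{|\beta_{k-1}(\zeta)|+U_{k-1}}{\rho-1}\le\tfrac12\|u_{k-1}(\zeta)\|.$$

In the same way, $|\beta_{k+\ell}(\zeta)|\le\frac12\|u_{k+\ell}(\zeta)\|$. The lines in $\mathbb R^2$ spanned by $u_{k-1}(\zeta)$ and $u_{k+\ell}(\zeta)$ thus lie within $\pi/6$ of different coordinate axes. The angle between them is at least $\pi/6$.

For some $j\in\{k,\dots,k+\ell\}$, the lines spanned by $u_{j-1}(\zeta)$ and $u_j(\zeta)$ must then make an angle of at least $\pi/(6(\ell+1))$. Its sine is at least $1/(3(\ell+1))$. Using (15), (17), and $|q(\zeta)|\le(2\rho+1)^\ell$, we obtain

$$U_jU_{j-1}\le c_\ell\,b\,|h_{j-1}|,\qquad c_\ell=3(\ell+1)(2\rho+1)^\ell\eta^{-2}. \tag{18}$$

Fix this $j$.

**Step 3: part (a).** Put

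$$\Omega(x,y)=u_j(x)u_{j-1}(y)^T-u_{j-1}(x)u_j(y)^T.$$

By (14), the numerator in (5) is $\psi(x)^T\Omega(x,y)\psi(y)$. By (15),

$$\Omega(x,x)=b\,h_{j-1}q(x)\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

The Christoffel–Darboux formula for $\mu$ now gives the polynomial identity

$$T_j(x,y)=q(x)\sum_{i<k}\phi_i(x)\phi_i(y)+\frac1{h_{j-1}}\,\psi(x)^T\,\frac{\Omega(x,y)-\Omega(x,x)}{x-y}\,\psi(y).$$

The first term is the kernel of an orthogonal projection followed by multiplication by $q$. Its operator norm is at most $2^\ell$.

Bernstein's inequality gives $\|u_i'\|\le\ell U_i$ on the unit disc. On $[-1,1]^2$ the divided difference therefore has norm at most $2\ell U_jU_{j-1}$. By (18), the second term is bounded in modulus by $2\ell c_\ell\|\psi(x)\|\,\|\psi(y)\|$. Since $\int\|\psi\|^2d\mu=2$, its Hilbert–Schmidt norm is at most $4\ell c_\ell$. This proves (a) with $c_\ell'=2^\ell+4\ell c_\ell$.

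**Step 4: part (b).** We claim that

$$|w_\lambda|\,|\pi_i(\lambda)|^2\le c_*\,U_i^2/b,\qquad \lambda\in\Lambda,\quad i\in\{j-1,j\}, \tag{19}$$

where $c_*$ depends only on $\Lambda$ and $q$. For real $\lambda$, this follows from $b\le1$ and

$$|q(\lambda)w_\lambda|\,\pi_i(\lambda)^2\le\int\pi_i^2\,d\mu\le2U_i^2.$$

For nonreal $\lambda$, evaluate both identities in (14) at the simple zero $\lambda$ of $q$ and multiply them:

$$q'(\lambda)\,w_\lambda\,\pi_i(\lambda)^2=u_i(\lambda)^T\psi(\lambda)\,\tilde\psi(\lambda)^Tu_i(\lambda).$$

For $a\le c$, orthogonality gives

$$|\phi_a(\lambda)\tilde\phi_c(\lambda)|=\left|\int\frac{\phi_a(t)\phi_c(t)}{\lambda-t}\,d\mu(t)\right|\le\frac1{|\operatorname{Im}\lambda|}.$$

This bounds three entries of $\psi(\lambda)\tilde\psi(\lambda)^T$. By (13), the fourth has modulus at most $1/b+1/|\operatorname{Im}\lambda|$. This proves (19).

Fix square roots of the weights, and let

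$$\Pi_{\lambda\lambda'}=\sqrt{w_\lambda}\,T_j(\lambda,\lambda')\sqrt{w_{\lambda'}}.$$

For $\lambda\ne\lambda'$, equations (5), (18), and (19) give

$$|\Pi_{\lambda\lambda'}|\le\frac{2c_*c_\ell}{|\lambda-\lambda'|}.$$

The reproducing property says that $\Pi^2=\Pi$. Hence

$$\Pi_{\lambda\lambda}-\Pi_{\lambda\lambda}^2=\sum_{\lambda'\ne\lambda}\Pi_{\lambda\lambda'}^2,$$

which bounds the diagonal entries as well. ∎

## References

[1] R. E. Bank and T. F. Chan, *An analysis of the composite step biconjugate gradient method*, Numer. Math., 66 (1993), pp. 295–319.

[2] M. Benzi, G. H. Golub, and J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 14 (2005), pp. 1–137.

[3] J. H. Bramble and J. E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp., 50 (1988), pp. 1–17.

[4] M. Derevyagin and V. Derkach, *Convergence of diagonal Padé approximants for a class of definitizable functions*, arXiv:0809.2391, 2008.

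[5] H. S. Dollar, N. I. M. Gould, M. Stoll, and A. J. Wathen, *Preconditioning saddle-point systems with applications in optimization*, SIAM J. Sci. Comput., 32 (2010), pp. 249–270.

[6] J. S. Geronimo and W. Van Assche, *Orthogonal polynomials on several intervals via a polynomial mapping*, Trans. Amer. Math. Soc., 308 (1988), pp. 559–581.

[7] A. Greenbaum, V. L. Druskin, and L. A. Knizhnerman, *On solving indefinite symmetric linear systems by means of the Lanczos method*, Comput. Math. Math. Phys., 39 (1999), pp. 350–356.

[8] C. Greif, J. Liesen, and J. Ramme, *On Bramble–Pasciak-type preconditioners and their properties*, arXiv:2611.34379, 2026.

[9] M. H. Gutknecht, *Lanczos-type solvers for nonsymmetric linear systems of equations*, Acta Numer., 6 (1997), pp. 271–397.

[10] W. Joubert, *Lanczos methods for the solution of nonsymmetric systems of linear equations*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 926–943.

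[11] P. Krzyżanowski, *On block preconditioners for saddle point problems with singular or indefinite (1,1) block*, Numer. Linear Algebra Appl., 18 (2011), pp. 123–140.

[12] P. Lancaster and Q. Ye, *Definitizable Hermitian matrix pencils*, Aequationes Math., 46 (1993), pp. 44–55.

[13] J. Liesen and B. N. Parlett, *On nonsymmetric saddle point matrices that allow conjugate gradient iterations*, Numer. Math., 108 (2008), pp. 605–624.

[14] Y. Notay, *A new analysis of block preconditioners for saddle point problems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 143–173.

[15] C. C. Paige and M. A. Saunders, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975), pp. 617–629.

[16] J. Pestana and A. J. Wathen, *Combination preconditioning of saddle point systems for positive definiteness*, Numer. Linear Algebra Appl., 20 (2013), pp. 785–808.

[17] M. Rozložník and V. Simoncini, *Krylov subspace methods for saddle point problems with indefinite preconditioning*, SIAM J. Matrix Anal. Appl., 24 (2002), pp. 368–391.

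[18] G. W. Struble, *Orthogonal polynomials: Variable-signed weight functions*, Numer. Math., 5 (1963), pp. 88–94.

[19] A. Zhedanov, *Rational spectral transformations and orthogonal polynomials*, J. Comput. Appl. Math., 85 (1997), pp. 67–86.
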